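# Packing Numbers of Caps Bound the Cost of Approximately Solvable Lipschitz Monotone Equations from Both Sides on Every Compact Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the three-term conjugate descent (TTCD) method needs the monotone equation to have an exact solution in the constraint set. This paper treats $L$-Lipschitz monotone maps for which some point of a compact convex set $G$, of diameter $D$, is only known to have residual at most $\delta$. We ask how many evaluations are needed to find a point of $G$ with residual at most $\varepsilon$. Let $N(r)$ be the largest number of points at mutual distances at least $r$ in a cap of $G$ of depth $\varepsilon/L$. For $\varepsilon\ge\delta$, every randomized method needs at least $\frac18N(10^6\varepsilon^2/(L\delta))^{1/60}$ evaluations. For $\delta\le c\varepsilon$, a deterministic multistart TTCD method needs at most $C\Lambda(1+LD/\varepsilon)^2N(c\varepsilon^2/(L\delta\Lambda))^C$ evaluations. Here $\Lambda=\ln(3+LD/\varepsilon)$, the constants $c,C$ are absolute, and only evaluations of the map are counted. Both bounds hold for every such set in every dimension. They are worked out for ellipsoids, cubes and the $\ell_1$-ball of sparse signal reconstruction.

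**Keywords:** constrained nonlinear monotone equations; derivative-free method; lower bounds; metric entropy; signal reconstruction

**MSC:** 65K05; 90C60; 47H05; 52A23

## 1. Introduction

Let $G\subset\mathbb R^n$ be a non-empty compact convex set of diameter $D$, and let $P:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz. The subject of this paper is the equation

$$P(x)=0,\qquad x\in G. \tag{1}$$

Many derivative-free methods for (1) use the hyperplane projection step of Solodov and Svaiter [2]. Yusuf, Manjak and Aphane [1] combined this step with a three-term conjugate descent (TTCD) direction and applied it to noisy sparse signals. Their convergence theorem lists monotonicity and Lipschitz continuity as its hypotheses on $P$. A solution in $G$ is tacitly required as well, as a non-zero constant map shows. The recent analyses of Hamiss et al. [3] and Yoon et al. [4] relax the Lipschitz condition, but they too assume a solution.

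Noise can destroy solvability, and a common response is to pass to the variational inequality on $G$. Liu and Nashed [5] and Plato and Hofmann [6] regularized this inequality for noisy data. In [6], an error of order $\delta^{1/3}$ at noise level $\delta$ is obtained for smooth cocoercive maps under a source condition. Diakonikolas [7] gave nearly optimal evaluation bounds for monotone variational inequalities, and Loginov et al. [8] gave a lower bound on the $\ell_1$-ball. These lower bounds concern particular sets. Moreover, $\|P\|$ can be large at a solution of the variational inequality.

We therefore study the direct extension of (1) to inexact data:

$$\text{given that }\min_{G}\|P\|\le\delta,\quad\text{find }x\in G\text{ with }\|P(x)\|\le\varepsilon. \tag{2}$$

A *method* knows $G,L,\delta,\varepsilon$. It may evaluate $P$ anywhere in $\mathbb R^n$, adaptively and with randomization, and it returns one of the evaluated points. All other computation is free. Let $Q_G(\delta,\varepsilon)$ be the least evaluation budget with which some method solves (2), with probability at least $1/2$, for every admissible $P$.

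For a unit vector $e$, the *cap* of depth $h$ is

$$\operatorname{cap}(e,h)=\{x\in G:\ e^Tx\ge\max_{y\in G}e^Ty-h\}.$$

A set is *$r$-separated* if its points have mutual distances at least $r$. Let $N_G(h,r)$ be the largest cardinality of an $r$-separated subset of a cap of depth $h$. With $\Lambda=\ln(3+LD/\varepsilon)$, we prove for $0<\delta\le c\varepsilon$ that

$$\frac18\,N_G\Big(\frac\varepsilon L,\frac{10^6\varepsilon^2}{L\delta}\Big)^{1/60}\le Q_G(\delta,\varepsilon)\le C\Lambda\Big(1+\frac{LD}\varepsilon\Big)^2N_G\Big(\frac\varepsilon L,\frac{c\,\varepsilon^2}{L\delta\Lambda}\Big)^{C}. \tag{3}$$

Thus one geometric quantity determines the cost on each individual set, up to a fixed power, a polynomial factor in $1+LD/\varepsilon$, and one logarithmic factor in $\delta$. The lower bound limits every extension of [1] to inexact data. The upper bound is attained by running TTCD from suitably chosen starting points. We know of no published two-sided bound of this kind.

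The main difficulty is that the points counted by $N_G$ may be spread over many scales, while no constant may depend on $n$. Two geometric statements overcome it. Lemma 4 shows that any $N$ separated points contain a fixed power of $N$ points that affine functions distinguish with a constant margin. Lemma 7 shows that the separated near-solutions of the variational inequality with large residual, although they lie in different caps, can be counted through the largest single cap.

Both statements are related to the entropy duality theorem of Artstein, Milman and Szarek [9] and to convexified packing [10]. Lemma 5 is a variant of the geometric lemma of Milman and Szarek [11]. Passing between entropy and Gaussian measure is an idea of Kuelbs and Li [12], and hiding a solution in one of many disjoint regions is classical [13].

Section 2 derives the algorithm, and Section 3 proves (3). Section 4 treats particular sets, Section 5 treats signal reconstruction, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ its closed unit ball, $H_G$ the projection onto $G$, and $\gamma$ the standard Gaussian measure. Symmetric means symmetric about the origin. The letters $c,C$ denote positive absolute constants. An *$r$-net* of a set is a subset within distance $r$ of each of its points; every maximal $r$-separated subset is one. Dividing $P,\delta,\varepsilon$ by $L$, **we take $L=1$ from now on**.

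## 2. Algorithm and Its Derivation

Write $P_k=P(x_k)$. After cancellation, the TTCD direction of [1] is $d_0=-P_0$ and

$$d_k=-P_k-\frac{P_k^Td_{k-1}}{\lambda_k}\,d_{k-1},\qquad \lambda_k=\|d_{k-1}\|^2+\max\{0,d_{k-1}^TP_{k-1}\}. \tag{4}$$

The step $v_k$ is the first of $\mu,\mu\rho,\mu\rho^2,\dots$ for which $\Gamma_k=x_k+v_kd_k$ satisfies

$$-P(\Gamma_k)^Td_k\ge qv_k\|d_k\|^2. \tag{5}$$

The next iterate is

$$x_{k+1}=H_G[x_k-\theta\zeta_kP(\Gamma_k)],\qquad \zeta_k=\frac{P(\Gamma_k)^T(x_k-\Gamma_k)}{\|P(\Gamma_k)\|^2}.$$

A run stops when $x_k$ or $\Gamma_k$ lies in $G$ and has residual at most $\varepsilon$. We keep the values $q=10^{-4}$, $\rho=0.8$, $\mu=1$, $\theta=1.2$ of [1], and we put $c_0=10^{-7}$. Assume in this section that $0<\delta\le c_0\varepsilon$.

Lemma 1 below shows that TTCD succeeds when started within $r_*=c_0\varepsilon^2/\delta$ of a feasible point of residual at most $\delta$. To locate such a start, we apply the extragradient method [14] to the regularized inequality of [5,6].

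**Probe at $y\in G$ with radius $R\ge\delta$.** Put $F(x)=P(x)+(\delta/R)(x-y)$. Starting from $w=y$, perform $\lceil 8(R/\delta)\ln(17R/\delta)\rceil$ times the update

$$w'=H_G[w-\tfrac14F(w)],\qquad w\leftarrow H_G[w-\tfrac14F(w')].$$

Output $z=H_G[w-F(w)]$, $\nu_z=w-F(w)-z$ and $b_z=P(z)+\nu_z$.

The vector $\nu_z$ is an outer normal to $G$ at $z$. We call a point $z\in G$, equipped with an outer normal $\nu_z$, a *stall point* if

$$\|P(z)\|>\varepsilon\quad\text{and}\quad\|b_z\|\le3\delta,\qquad\text{where } b_z=P(z)+\nu_z.$$

In that case $\|\nu_z\|\ge\varepsilon/2$, and we set $e_z=\nu_z/\|\nu_z\|$. A stall point confines nearby points of residual at most $\delta$ to a thin cap, which leads to the following search.

**Algorithm 1: Multistart TTCD**

**Input.** Choose $x_0\in G$. Set $R_j=2^{-j}D$, $Y_0=\{x_0\}$ and $j=0$.

**Step 1.** If $R_j\le r_*$, go to Step 5.

**Step 2.** Probe at every $y\in Y_j$ with radius $R_j$. If an output $z$ has $\|P(z)\|\le\varepsilon$, return it.

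**Step 3.** Among the outputs that are stall points, choose a maximal $R_j$-separated subset $Z_j$.

**Step 4.** For each $z\in Z_j$, choose a maximal $R_{j+1}$-separated subset of $\operatorname{cap}(e_z,32\delta R_j/\varepsilon)$. Let $Y_{j+1}$ be their union. Increase $j$ by one and go to Step 1.

**Step 5.** Run TTCD from all points of $Y_j$, giving the runs one evaluation each in turn. Return the first point at which a run stops.

**Remark 1.** The number $N_G(h,r)$ is non-decreasing in $h$ and non-increasing in $r$. Shrinking a cap towards a maximizer of $e^Tx$ also gives

$$N_G(th,tr)\le N_G(h,r)\qquad(t\ge1). \tag{6}$$

## 3. Theoretical Results

The standing hypotheses are as follows.

**Condition 1.** $G\subset\mathbb R^n$ is non-empty, compact and convex, with diameter $D$.

**Condition 2.** For all $x,y\in\mathbb R^n$, $(P(x)-P(y))^T(x-y)\ge0$ and $\|P(x)-P(y)\|\le\|x-y\|$.

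**Condition 3.** Some $\bar x\in G$ satisfies $\|P(\bar x)\|\le\delta$, where $\delta>0$.

We use six known facts.

**(F1)** *Ball's functional Santaló inequality* (see [15]). If $f:\mathbb R^n\to(-\infty,\infty]$ is even and convex, and $0<\int\exp(-f)<\infty$, then $\int\exp(-f)\int\exp(-f^*)\le(2\pi)^n$. Here $f^*$ is the convex conjugate.

**(F2)** *Hypercontractivity* [16]. For $0<\varrho<1$, let $T_\varrho f(x)=\int f(\varrho x+\sqrt{1-\varrho^2}\,y)\,d\gamma(y)$. Then $\|T_\varrho f\|_{L^2(\gamma)}\le\|f\|_{L^{1+\varrho^2}(\gamma)}$.

**(F3)** For a closed symmetric convex set $V$ and $b\in\mathbb R^n$,
$$\exp(-\|b\|^2/2)\gamma(V)\le\gamma(b+V)\le\gamma(V).$$
The right inequality is Anderson's [17]. The left follows from $\gamma(b+V)=\exp(-\|b\|^2/2)\int_V\cosh(b^Tg)\,d\gamma(g)$.

**(F4)** *Entropy duality* [9]. There are absolute constants $\alpha,\beta\ge1$ with the following property. If $M$ translates of $B$ cover a symmetric compact convex set $K$, then at most $M^\beta$ translates of $\{g:\max_{x\in K}g^Tx\le\alpha\}$ cover $B$. (If $K$ has empty interior, apply the theorem in its span.)

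**(F5)** A map $T$ is *firmly nonexpansive* if $(Tx-Ty)^T(x-y)\ge\|Tx-Ty\|^2$, or equivalently if $2T-I$ is $1$-Lipschitz. By Kirszbraun's theorem [18], such a map extends from any subset to a firmly nonexpansive map on $\mathbb R^n$. The extension satisfies Condition 2.

**(F6)** *Maurey's lemma* [19]. If $S$ lies in the centered ball of radius $R$ of an inner product space, then each point of $\operatorname{conv}S$ is within $R/\sqrt m$ of an average of $m$ points of $S$, repetitions allowed.

### 3.1. The Two Local Procedures

**Lemma 1.** *Let Conditions 1–3 hold, and let $x_0\in G$ satisfy $\|x_0-\bar x\|\le R$. If $\delta\le c_0\varepsilon$ and $\delta R\le c_0\varepsilon^2$, then TTCD stops within $C(1+R^2/\varepsilon^2)$ evaluations.*

**Proof.** From (4), $P_k^Td_k\le-\|P_k\|^2$ and $\|P_k\|\le\|d_k\|\le2\|P_k\|$. Hence
$$-P(x_k+vd_k)^Td_k\ge(\tfrac14-v)\|d_k\|^2.$$
So (5) holds after at most eight trials, and $v_k\ge0.8^7>1/5$.

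Put $s=x_k-\Gamma_k$ and $g=P(\Gamma_k)$. Then $\|s\|\ge\|P_k\|/5$, $\|g\|\le6\|s\|$ and $g^Ts\ge q\|s\|^2$. In particular, $\zeta_k\ge q/36$. Monotonicity gives $g^T(\Gamma_k-\bar x)\ge-\delta(\|x_k-\bar x\|+\|s\|)$. Therefore

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\theta\zeta_k\big[(2-\theta)q\|s\|^2-2\delta\|x_k-\bar x\|-2\delta\|s\|\big].$$

Suppose that $\|P_k\|>\varepsilon$ and $\|x_k-\bar x\|\le R$. Since $\varepsilon\le5\|s\|$, the two subtracted terms in the bracket total at most $60c_0\|s\|^2$. The bracket is thus at least $q\|s\|^2/2$, and the squared distance falls by at least $q^2\varepsilon^2/1500$. By induction, this can happen at most $1500R^2/(q\varepsilon)^2$ times. □

**Lemma 2.** *Let Conditions 1–3 hold. If $y\in G$, $R\ge\delta$ and $\|y-\bar x\|\le R$, then the probe returns $z$ with $\|z-\bar x\|\le3R$ and $\|b_z\|\le3\delta$.*

**Proof.** The map $F$ is $2$-Lipschitz and strongly monotone with modulus $\tau=\delta/R\le1$. Let $z^*$ solve its variational inequality on $G$, and put $d=\|z^*-\bar x\|$. From $F(z^*)^T(z^*-\bar x)\le0$ and monotonicity, $(z^*-y)^T(z^*-\bar x)\le Rd$. Hence
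$$\|z^*-y\|^2\le R^2+2Rd-d^2\le2R^2.$$

For one update $w\mapsto w^+$, the two projection inequalities give

$$\begin{aligned}\|w^+-z^*\|^2&\le\|w-z^*\|^2-\|w-w'\|^2-\|w'-w^+\|^2\\&\qquad+\tfrac12(F(w)-F(w'))^T(w^+-w')-\tfrac12F(w')^T(w'-z^*)\\&\le\|w-z^*\|^2-\tfrac34\|w-w'\|^2-\tfrac\tau2\|w'-z^*\|^2\\&\le(1-\tau/4)\|w-z^*\|^2.\end{aligned}$$

The final $w$ therefore satisfies $\|w-z^*\|\le\delta/12$. Since $z^*=H_G[z^*-F(z^*)]$, we get $\|z-z^*\|\le\delta/4$ and $\|z-w\|\le\delta/3$. It follows that $\|z-y\|\le2R$ and $\|F(z)+\nu_z\|\le3\|z-w\|\le\delta$. Both claims follow, because $b_z=F(z)+\nu_z-\tau(z-y)$. □

**Remark 2.** The same proof works for $G=\mathbb R^n$. There $\nu_z=0$, so one probe reaches residual $3\delta$. The obstruction in (3) comes from the constraint.

### 3.2. The Lower Bound

**Lemma 3.** *Let $T$ be a $1$-separated set of at most $N$ points, let $U$ be closed, symmetric and convex, and put $\omega=\sqrt{8\ln(2N)}$. If some $x_0$ satisfies $(x-x_0)^Tv\le\tau$ for all $x\in T$ and $v\in U$, then $\gamma(U)|T|\le2\exp(\omega\tau)$.*

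**Proof.** Assume $\gamma(U)>0$. Let $f(v)=\|v\|^2/2$ on $U$ and $f=\infty$ elsewhere. For every $x\in T$,
$$f^*(y)\le\tfrac12\|y-\omega(x-x_0)\|^2+\omega\tau.$$
The points $\omega(x-x_0)$ are $\omega$-separated. A standard Gaussian centered at one of them gives its Voronoi cell mass at least $1-N\exp(-\omega^2/8)=1/2$. Integrating over these cells,
$$\int\exp(-f^*)\ge\tfrac12(2\pi)^{n/2}|T|\exp(-\omega\tau).$$
Since $\int\exp(-f)=(2\pi)^{n/2}\gamma(U)$, the claim follows from (F1). □

**Lemma 4.** *Every $r$-separated set $A\subset\mathbb R^n$ of $N$ points contains points $a_1,\dots,a_M$, with $M\ge N^{1/60}/4$, for which there are affine functions $\ell_1,\dots,\ell_M$ satisfying*

$$\|\nabla\ell_i\|\le1,\qquad \ell_i(a_i)\ge\ell_j(a_i)+10^{-4}r\quad(j\ne i). \tag{7}$$

**Proof.** By scaling, let $r=1$. We may assume $N^{1/60}>4$, since otherwise $M=1$ suffices. Put $\omega=\sqrt{8\ln(2N)}$ and $t=\ln N/(270\omega)$.

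*i. A partition into cells of equal measure.* For weights $w\in\mathbb R^A$, let
$$\phi(g)=\max_{a\in A}(a^Tg-w_a).$$
Let $X(g)$ be a maximizing $a$, with ties broken by a fixed order. Then $X(g)$ is a subgradient of $\phi$ at $g$, and ties have measure zero.

As in [20], we choose the weights so that $\gamma\{X=a\}=1/N$ for all $a$. To do so, minimize $\int\phi\,d\gamma+N^{-1}\sum_aw_a$. This function is unchanged when a constant is added to all weights. On $\sum_a w_a=0$ it is at least $\max_a(-w_a)$, so it has a minimizer. Its partial derivatives $1/N-\gamma\{X=a\}$ vanish there.

*ii. Second differences of $\phi$ are rarely small.* Let $m,u$ be independent with law $\mathcal N(0,\frac45I)$, and put
$$\Delta=\phi(m+u)+\phi(m-u)-2\phi(m)\ge0.$$
We claim that

$$\Pr(\Delta\le t)\le2N^{-1/30}. \tag{8}$$

Fix $m$. The set $U_m=\{u:\Delta\le t\}$ is closed, symmetric and convex. The function $E(y)=\phi(m+y)-\phi(m)-X(m)^Ty$ is non-negative, and $\Delta=E(u)+E(-u)$. Hence $E\le t$ on $U_m$. For $u,v\in U_m$, the subgradient inequality gives
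$$t\ge E\big(\tfrac{u+v}2\big)\ge E\big(\tfrac u2\big)+\tfrac12\big(X(m+\tfrac u2)-X(m)\big)^Tv.$$
So every $x$ in $T_m=\{X(m+u/2):u\in U_m\}$ satisfies $(x-X(m))^Tv\le2t$ for all $v\in U_m$.

Let $p(m)=\Pr(u\in U_m\mid m)=\gamma(\sqrt{5/4}\,U_m)$. Lemma 3 yields
$$p(m)|T_m|\le2\exp(3\omega t).$$
Let $p_a(m)=\Pr(X(m+u/2)=a\mid m)$. Since $p(m)\le\sum_{a\in T_m}p_a(m)$, the Cauchy–Schwarz inequality gives $p(m)^2\le|T_m|\sum_ap_a(m)^2$. Consequently,
$$p(m)^3\le2N^{1/90}\sum_ap_a(m)^2.$$

With $\varrho^2=4/5$, we have $p_a(m)=(T_\varrho\mathbf 1_{\{X=a\}})(m/\varrho)$, and $m/\varrho$ has law $\gamma$. By (F2), $\mathbb E\,p_a(m)^2\le N^{-10/9}$. Thus $(\mathbb E\,p)^3\le\mathbb E\,p^3\le2N^{-1/10}$, which proves (8).

*iii. Passing to barycenters.* The vectors $g^\pm=m\pm u$ are independent with law $\mathcal N(0,\frac85I)$. Define
$$\pi_a=\Pr(X(g^+)=a),\qquad \bar g_a=\mathbb E[g^+\mid X(g^+)=a],$$
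$$\operatorname{gap}(a,a')=(a-a')^T\bar g_a-w_a+w_{a'}.$$

The function $f_{a'}(g)=\phi(g)-a'^Tg+w_{a'}$ is non-negative and has the same second differences as $\phi$. If $X(g^-)=a'$, then $f_{a'}(g^-)=0$, so $f_{a'}(g^+)\ge\Delta$. If also $X(g^+)=a$, then $f_{a'}(g^+)=(a-a')^Tg^+-w_a+w_{a'}$. By independence,
$$\operatorname{gap}(a,a')\ge\mathbb E[\Delta\mid X(g^+)=a,\ X(g^-)=a'].$$

When the gap is at most $t/2$, Markov's inequality gives the event $\Delta\le t$ conditional probability at least $1/2$. By (8), independent $a,a'$ with law $\pi$ satisfy

$$\Pr(\operatorname{gap}(a,a')\le t/2)\le4N^{-1/30}. \tag{9}$$

Jensen's inequality gives $\exp(y^T\bar g_a)\le\pi_a^{-1}\exp(\frac45\|y\|^2)$ for all $y$. Taking $y=\frac58\bar g_a$ yields $\|\bar g_a\|^2\le\frac{16}5\ln(1/\pi_a)$. Hence $\|\bar g_a\|\le\omega$ whenever $\pi_a\ge N^{-2}$. The remaining points have total $\pi$-mass at most $1/N$.

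*iv. Selection.* Draw $M=\lceil N^{1/60}/4\rceil$ points $a_i$ independently from $\pi$. We have
$$4M(M-1)N^{-1/30}\le\tfrac12\qquad\text{and}\qquad M/N<\tfrac12.$$
By (9), there is an outcome in which every ordered pair of distinct indices has gap above $t/2$ and every $\|\bar g_{a_i}\|\le\omega$. The points are distinct, because $\operatorname{gap}(a,a)=0$.

Set $\ell_j(x)=(\bar g_{a_j}^T(x-a_j)+w_{a_j})/\omega$. Then, for $j\ne i$,
$$\ell_i(a_i)-\ell_j(a_i)=\frac{\operatorname{gap}(a_j,a_i)}\omega>\frac{\ln N}{4320\ln(2N)}>10^{-4}.\qquad\square$$

**Theorem 1.** *Let Condition 1 hold and let $0<\delta\le\varepsilon$. Then*
$$Q_G(\delta,\varepsilon)\ge\tfrac18N_G(\varepsilon,10^6\varepsilon^2/\delta)^{1/60}.$$
*The bound holds already for firmly nonexpansive maps, even if each evaluation also returns all derivatives that exist at the point.*

**Proof.** Apply Lemma 4 to a $10^6\varepsilon^2/\delta$-separated set of the largest possible size in a cap of depth $\varepsilon$, say $\operatorname{cap}(e,\varepsilon)$. Put $b_i=\delta\nabla\ell_i$ and $\psi=\delta\max_j\ell_j$. The map $F=I-\operatorname{prox}_\psi$ is firmly nonexpansive, and $F(y)\in\partial\psi(y-F(y))$. In particular, $\|F\|\le\delta$. Define the closed sets
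$$U_i=\{y:(F(y)-b_i)^T(y-a_i)\le30\varepsilon^2\},$$
and note that $a_i\in U_i$.

*The sets $U_i$ are pairwise disjoint.* Fix $y$ and put $y'=y-F(y)$. Write $F(y)=\sum_j\xi_jb_j$ as a convex combination over indices that attain the maximum in $\psi(y')$. By (7),
$$(F(y)-b_i)^T(y'-a_i)=\delta\sum_j\xi_j\big[\ell_j(y')-\ell_i(y')+\ell_i(a_i)-\ell_j(a_i)\big]\ge100(1-\xi_i)\varepsilon^2.$$
Replacing $y'$ by $y$ changes the left side by at most $2\delta^2\le2\varepsilon^2$. Thus $y\in U_i$ forces $\xi_i>1/2$, which holds for at most one $i$.

*A map with no acceptable point.* Put
$$\sigma(y)=4\varepsilon+\max_{x\in G}e^Tx-e^Ty,\qquad \widehat P(y)=\tfrac12\big(F(y)-\sigma(y)e\big).$$
As an average of two firmly nonexpansive maps, $\widehat P$ is firmly nonexpansive. On $G$ we have $\|\widehat P\|\ge(4\varepsilon-\delta)/2>\varepsilon$.

*Inserting a point of small residual.* Let $y\notin U_i$, $p=F(y)-b_i$ and $\sigma=\sigma(y)$. We have $\|p\|\le2\varepsilon$, $e^T(y-a_i)=\sigma(a_i)-\sigma$ and $0\le\sigma(a_i)\le5\varepsilon$. Hence

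$$\begin{aligned}(p-\sigma e)^T(y-a_i)-\tfrac12\|p-\sigma e\|^2&\ge30\varepsilon^2+\sigma^2-5\varepsilon|\sigma|-\tfrac12(2\varepsilon+|\sigma|)^2\\&=\tfrac12(|\sigma|-7\varepsilon)^2+\tfrac72\varepsilon^2>0.\end{aligned}$$

Since $\widehat P(y)-b_i/2=(p-\sigma e)/2$, the map equal to $\widehat P$ outside $U_i$ and to $b_i/2$ at $a_i$ is firmly nonexpansive. Extend it by (F5) to a map $P^{(i)}$ on $\mathbb R^n$. This map satisfies Conditions 2 and 3.

*Counting.* Fix the random choices of a method with budget $Q$, and answer at most $Q$ of its queries by $\widehat P$. These queries meet at most $Q$ of the sets $U_i$. For every other $i$, the maps $P^{(i)}$ and $\widehat P$ agree near each query. The run on $P^{(i)}$ is then identical, and it fails.

The success probability, averaged over $i$, is therefore at most $Q/M$. Hence $Q\ge M/2$. □

### 3.3. The Upper Bound

The repeated rounding of midpoints in the next proof is familiar from the theory of approximately convex sets [21].

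**Lemma 5.** *Let $R\ge2$ and $k\ge1$. Let $K\subset RB$ be symmetric and convex, with a symmetric $1$-net $S$ of at most $\exp(k)$ points. Write $\|g\|_S=\max_{s\in S}g^Ts$. Then, for an absolute constant $C_1$,*
$$\gamma\{g:\|g\|_S\le C_1\sqrt k\ln R\}\ge\tfrac12\exp(-\beta k).$$

**Proof.** Put $a=4\sqrt k$ and $W=\{\frac12(s+s')-s'':s,s',s''\in S\}$. Note that $2S\subset W$. The set
$$E=\{g:|g^Tw|\le a\|w\|\text{ for all }w\in W\}$$
has $\gamma(E)\ge1-2\exp(3k-8k)\ge1/2$.

Fix $g\in E$ and $x\in\operatorname{conv}S$. In the inner product norm $(\|y\|^2+(g^Ty)^2/a^2)^{1/2}$, the points of $S$ have length at most $\sqrt2R$. Let $p=\lceil\log_2(2R^2)\rceil$. By (F6), there is a list of $2^p$ points of $S$ whose average $x'$ satisfies $\|x-x'\|\le1$ and $|g^T(x-x')|\le a$.

Pair the points of the list. The midpoint of each pair lies in $K$, so we can replace the pair by a point of $S$ within distance $1$ of that midpoint. This moves the average by a vector $y$ with $\|y\|\le1$ and $|g^Ty|\le a$. After $p$ rounds, one point $s\in S$ remains, with $\|x-s\|\le p+1$ and $|g^T(x-s)|\le a(p+1)$. Since $g^Ts\le a\|s\|$,
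$$g^Tx-a\|x\|\le2a(p+1).$$

The left side equals $\min_{y\in aB}(g-y)^Tx$. By the minimax theorem, some $y\in aB$ satisfies $\|g-y\|_S\le2a(p+1)$.

Now $S$ is a $1$-net of $\operatorname{conv}S$. By (F4), at most $\exp(\beta k)$ translates of $\{\|\cdot\|_S\le a\alpha\}$ cover $aB$. Hence at most $\exp(\beta k)$ translates of
$$V=\{g:\|g\|_S\le a(2p+2+\alpha)\}$$
cover $E$. By (F3), $\gamma(V)\ge\frac12\exp(-\beta k)$. Finally, $a(2p+2+\alpha)\le C_1\sqrt k\ln R$. □

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. Let $K_1,\dots,K_M$ satisfy the hypotheses of Lemma 5 with the same $R$ and $k$, and let $b_1,\dots,b_M\in B$. Suppose that, for all $i\ne j$, some $w\in K_i\cap K_j$ has*
$$(b_j-b_i)^Tw\ge C_2\ln R.$$
*Then $M\le3\exp((\beta+2)k)$.*

**Proof.** Let $S_i$ be the net of $K_i$. Put $t=C_1\sqrt k\ln R$, $\eta=\exp(-(\beta+2)k)$ and
$$E_i=\{g:\|g-\sqrt k\,b_i\|_{S_i}\le t\}.$$
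Lemma 5 and (F3) give $\gamma(E_i)\ge\eta$.

For $i\ne j$, take $w$ as in the hypothesis, and take $s_i\in S_i$ and $s_j\in S_j$ within distance $1$ of $w$. If $C_2$ is large enough, every $g\in E_i\cap E_j$ satisfies
$$g^T(s_j-s_i)\ge\sqrt k\,\big((b_j-b_i)^Tw-2\big)-2t\ge\tfrac12C_2\sqrt k\ln R.$$
Since $\|s_j-s_i\|\le2$, after enlarging $C_2$ if necessary we obtain
$$\gamma(E_i\cap E_j)\le\exp\big(-k(C_2\ln R)^2/32\big)\le\eta^2/9.$$

If $M>3/\eta$, select $M_0=\lceil2/\eta\rceil\le3/\eta$ of the sets. Their union has measure at least $M_0\eta-M_0^2\eta^2/18\ge3/2$, which is impossible. □

**Lemma 7.** *There is an absolute constant $0<c_1\le c_0/2$ with the following property. Let Conditions 1 and 2 hold, let $0<\delta\le c_1\varepsilon$, and put $N=N_G(\varepsilon,c_1\varepsilon^2/(\delta\Lambda))$. Then every $r_*$-separated set $Z$ of stall points has $|Z|\le CN^C$.*

**Proof.** For $z,z'\in Z$, put $\chi(z,z')=(b_z-b_{z'})^T(z-z')$. By monotonicity,

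$$\chi(z,z')\ge(\nu_z-\nu_{z'})^T(z-z')\ge\frac\varepsilon2\big[e_z^T(z-z')+e_{z'}^T(z'-z)\big]. \tag{10}$$

Both terms in the bracket are non-negative.

Choose a maximal subset $\{z_1,\dots,z_M\}\subset Z$ with $\chi(z_i,z_j)\ge\varepsilon^2/2$ for $i\ne j$. Let $A_i=\operatorname{cap}(e_{z_i},\varepsilon)$. By maximality and (10), these caps cover $Z$. Hence $|Z|\le MN$.

For $i\ne j$, define
$$w_{ij}=\frac{\varepsilon^2}{2\chi(z_i,z_j)}(z_j-z_i)=-w_{ji}.$$
The point $z_i+w_{ij}$ lies on the segment $[z_i,z_j]$. By (10), it belongs to $A_i$. Thus $w_{ij}$ lies in both $A_i-A_i$ and $A_j-A_j$. Moreover,
$$(b_{z_j}-b_{z_i})^Tw_{ij}=\varepsilon^2/2.$$

Put $r=c_1\varepsilon^2/(\delta\Lambda)$, $K_i=(A_i-A_i)/(2r)$ and $b_i=b_{z_i}/(3\delta)\in B$. The scaled differences of a maximal $r$-separated subset of $A_i$ form a symmetric $1$-net of $K_i$ with at most $N^2$ points. We may therefore take $k=1+2\ln N$. Since $\delta\le c_1\varepsilon$, we may take $R=2+\Lambda D/\varepsilon$, for which $\ln R\le2\Lambda$. Finally,
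$$(b_j-b_i)^T\frac{w_{ij}}{2r}=\frac{\Lambda}{12c_1}\ge C_2\ln R$$
provided that $c_1\le1/(24C_2)$. Lemma 6 gives $M\le CN^{2\beta+4}$. □

**Theorem 2.** *Let Conditions 1–3 hold with $\delta\le c_1\varepsilon$. Then Algorithm 1 solves (2), and its number of evaluations is at most*

$$C\Lambda\Big(1+\frac D\varepsilon\Big)^2\min\Big\{N_G\Big(\varepsilon,\frac{c_1\varepsilon^2}{\delta\Lambda}\Big)^{C},\ N_G\Big(\varepsilon,\frac{c_1\varepsilon^2}{\delta}\Big)^{3\Lambda}\Big\}. \tag{11}$$

**Proof.** *Correctness.* We show by induction that, until a point is returned, $Y_j$ contains a point within $R_j$ of $\bar x$. This holds for $j=0$.

Suppose that it holds for $j$ and that Step 2 does not return. By Lemma 2, some output is a stall point within $3R_j$ of $\bar x$. Hence some $z\in Z_j$ is within $4R_j$ of $\bar x$. Monotonicity gives
$$\frac\varepsilon2\,e_z^T(z-\bar x)\le\nu_z^T(z-\bar x)\le(b_z-P(\bar x))^T(z-\bar x)\le16\delta R_j.$$
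So $\bar x$ lies in one of the caps of Step 4, and the claim holds for $j+1$.

Let $J$ be the first index with $R_J\le r_*$. If Step 5 is reached, Lemma 1 shows that one of its runs stops within $C(1+D^2/\varepsilon^2)$ evaluations.

*Number of starting points.* Put $N_1=N_G(\varepsilon,c_1\varepsilon^2/\delta)$. For $j<J$, each cap in Step 4 contributes at most $N_G(h,R_j/2)$ points, where $h=32\delta R_j/\varepsilon$. If $h\le\varepsilon$, this number is at most $N_1$, because $R_j>r_*$. If $h>\varepsilon$, then (6) bounds it by $N_G(\varepsilon,\varepsilon^2/(64\delta))\le N_1$. Thus
$$|Y_{j+1}|\le N_1|Z_j|.$$

By Lemma 7, $\max_j|Y_j|$ is at most a constant times the first term of the minimum in (11). Also, $|Z_j|\le|Y_j|$, and $r_*\ge\varepsilon$ gives $J\le3\Lambda$. So $\max_j|Y_j|$ is at most the second term as well.

*Cost of the probes.* For $j<J$, we have $R_j>r_*\ge\varepsilon\ge\delta$ and $R_j/\delta\le R_j^2/(c_0\varepsilon^2)$. One probe therefore costs at most $C\Lambda R_j^2/\varepsilon^2$ evaluations. Summing this geometric sequence, adding Step 5 and multiplying by $\max_j|Y_j|$ gives (11). □

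Theorems 1 and 2 prove (3). They also compare Algorithm 1 with any method designed for a particular set.

**Corollary 1.** *Let Condition 1 hold and let $0<\delta\le\varepsilon$. Suppose that some method solves (2) on $G$ with budget $Q$. Then, for every $P$ satisfying Conditions 2 and 3, Algorithm 1 run with tolerance $C\Lambda\varepsilon$ stops within $C\Lambda(1+D/\varepsilon)^2Q^C$ evaluations.*

**Proof.** Take $\varepsilon'=10^6\Lambda\varepsilon/c_1$, and let $\Lambda'\le\Lambda$ be the corresponding logarithm. By (6) and Theorem 1,
$$N_G\big(\varepsilon',c_1\varepsilon'^2/(\delta\Lambda')\big)\le N_G(\varepsilon,10^6\varepsilon^2/\delta)\le(8Q)^{60}.$$
Apply Theorem 2 with $\varepsilon'$. □

## 4. Results for Particular Sets

In this section, $n\ge2$ and $0<\delta\le\varepsilon\le1$.

**Ellipsoids.** Let $G$ have semi-axes $a_1\ge\dots\ge a_n>0$, and put $\kappa=\min\{1,\sqrt{\varepsilon/a_n}\}$. Then

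$$\prod_{j<n}\max\Big\{1,\frac{\kappa a_j}r\Big\}\le N_G(\varepsilon,r)\le\prod_{j\le n}\max\Big\{1,\frac{16\kappa a_j}r\Big\}. \tag{12}$$

For the left inequality, the cap at the end of the shortest axis contains an ellipsoid with semi-axes $\kappa a_j$, $j<n$. Compare volumes in the coordinates with $\kappa a_j\ge r$.

For the right inequality, the affine map taking $G$ to $B$ sends each cap of depth $\varepsilon$ to a cap of depth at most $\varepsilon/a_n$. So each cap lies in a translate of $2\kappa G$. Project an $r$-separated subset onto the coordinates with $2\kappa a_j>r/4$. Its image is $r/2$-separated. The open balls of radius $r/4$ about the image points are disjoint and lie in the projected ellipsoid enlarged by a factor of two. Comparing volumes completes the proof of (12).

**The unit ball.** Here $\kappa=\sqrt\varepsilon$. If $\varepsilon\ge C\delta^{2/3}$, the second term of the minimum in (11) equals one, and $C\Lambda\varepsilon^{-2}$ evaluations suffice in every dimension. If $\varepsilon\le c\delta^{2/3}$, Theorem 1 requires at least $\frac18 2^{(n-1)/60}$ evaluations.

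**The cube $[0,n^{-1/2}]^n$.** If $\varepsilon\ge C\sqrt\delta$, one TTCD run suffices by Lemma 1. On the other hand, greedy selection and Hoeffding's inequality give at least $\exp((n-1)/8)$ vertices of a facet that differ pairwise in at least $(n-1)/4$ coordinates. These vertices are $1/3$-separated. Hence $\varepsilon\le c\sqrt\delta$ requires at least $\frac18\exp((n-1)/480)$ evaluations.

## 5. Signal Reconstruction

Let a signal $\bar x$ in $G=\{x:\|x\|_1\le1\}$ be observed through a monotone $1$-Lipschitz map $\Phi$. The data $y$ satisfy $\|y-\Phi(\bar x)\|\le\delta$. Fitting the data within $\varepsilon$ by a signal in $G$ is problem (2) for $P=\Phi-y$. On this set the cost rises gradually as $\varepsilon$ falls below $\sqrt\delta$.

**Corollary 2.** *Let $G$ be the unit $\ell_1$-ball, and let $s$ be an integer with $1\le s\le n$.*

*i. If $0<\delta\le c_0\varepsilon$ and $\varepsilon^2\ge\delta/(c_0\sqrt s)$, then TTCD runs from at most $(2n)^s$ vectors, each with at most $s$ non-zero entries, solve (2) within $C(2n)^s(1+\varepsilon^{-2})$ evaluations.*

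*ii. If $0<\delta\le\varepsilon$ and $\varepsilon^2\le10^{-6}\delta/\sqrt s$, then $Q_G(\delta,\varepsilon)\ge\frac18(\lfloor n/s\rfloor/4)^{s/120}$.*

**Proof.** i. By (F6), the averages of $s$ signed coordinate vectors form an $s^{-1/2}$-net of $G$. Interleave the runs as in Step 5, and apply Lemma 1 with $R=s^{-1/2}$.

ii. Take $s$ disjoint blocks of $b=\lfloor n/s\rfloor$ coordinates. Consider the $b^s$ vectors with one entry $1/s$ in each block and zeros elsewhere. They lie in one facet of $G$.

At most $2^sb^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. Greedy selection therefore yields at least $(b/4)^{s/2}$ vectors that differ pairwise in at least $s/2$ blocks. These vectors are $s^{-1/2}$-separated, and Theorem 1 applies. □

Thus, for large $n$ and $s\le\sqrt n$, a residual of order $\sqrt\delta\,s^{-1/4}$ costs $n^{\Theta(s)}$ evaluations, provided that it exceeds a sufficiently large multiple of $\delta$. This holds up to constants in the residual and the factor $1+\varepsilon^{-2}$ in the cost.

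## 6. Conclusions

When a Lipschitz monotone equation on a compact convex set is solvable only up to $\delta$, the cost of reaching residual $\varepsilon\ge C\delta$ is governed by the packing number of caps of depth $\varepsilon/L$ at scale $\varepsilon^2/(L\delta)$. No choice of direction or line search avoids a fixed power of this number, even with derivatives available. Multistart TTCD matches every competing method on every such set, up to a polynomial change in cost and one logarithmic factor in the residual.

The bounds count evaluations only, and the constants and powers have not been optimized. Two questions are left open: whether $\Lambda$ can be removed from the packing scale in (3) while keeping a constant power, and what the upper bound is for $\delta\le\varepsilon<\delta/c_1$.
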